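\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\sgn}{sign}

\title{On the approximation of ridge functions on cubes:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Kolleck and Vyb\'\i ral on the uniform recovery of ridge functions $f(x)=g(\langle a,x\rangle)$ on $[-1,1]^d$ by $\ell_1$-minimization. The original proof rests on three theorems from compressed sensing. We replace them by two applications of one lemma, which is proved by solving a random linear system one equation at a time. The argument uses no restricted isometry property, no nets and no small ball estimates.
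\end{abstract}

\section{Introduction}

Smoothness alone is rarely enough to reconstruct a function of many variables from a moderate number of its values. Some structure has to be assumed, and one of the simplest models is a \emph{ridge function} $f(x)=g(\langle a,x\rangle)$, with an unknown vector $a\in\R^d$ and an unknown univariate profile $g$. The recovery of such functions from point values was studied by Cohen, Daubechies, DeVore, Kerkyacharian and Picard \cite{CDDKP} and, on the Euclidean ball, by Fornasier, Schnass and Vyb\'\i ral \cite{FSV}. Without a further condition, such as $g'(0)\ne0$, the problem can still be intractable, cf.\ \cite{DM,MUV}.

Kolleck and Vyb\'\i ral \cite{KV} treated the cube $[-1,1]^d$. Their algorithm takes difference quotients of $f$ with step $h$ along the $m$ rows of a normalized Bernoulli matrix $\Phi$. These are perturbed linear measurements of $g'(0)a$, from which $\ell_1$-minimization produces approximations $\hat a$ of $a$ and $\hat f$ of $f$. Suppose that $\|a\|_1=1$, that $g'(0)>0$, and that $g$ and $g'$ have Lipschitz constants $c_0$ and $c_1$. Their main result \cite[Theorem 3.5]{KV} says that, if $d\ge(\log 6)^2m$ and $2s\le C_2m/\log(d/m)$, then
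\begin{equation}\label{eq:KV}
\|f-\hat f\|_\infty\le 2c_0\|\hat a-a\|_1\le 2c_0\,C_0'\,\frac{g'(0)\,\sigma_s(a)_1+h}{g'(0)(1-\sigma_s(a)_1)-c_1h}
\end{equation}
with probability at least $1-e^{-\sqrt{md}}-e^{-C_1m}$, as long as the denominator is positive. Here $\sigma_s(a)_1$ is the $\ell_1$-distance from $a$ to the $s$-sparse vectors.

Most of the work behind \eqref{eq:KV} lies in three theorems quoted in \cite{KV}. The first is the restricted isometry property of $\Phi$, proved by concentration and nets \cite{BDDW}. The second derives the instance optimality of $\ell_1$-minimization from it, through the \emph{null space property} \cite{CDD}. The third and hardest is the \emph{quotient property}, which describes a large convex body inside the image of the $\ell_1$-ball under $\Phi$ \cite{DPW,LPRT}.

These tools have since been revisited. The small ball method gives both the null space property \cite{LM} and the quotient property \cite{KKR,M}. It relies on inequalities for empirical processes, and the proofs in \cite{KKR,M} require $d/m$ to exceed a sufficiently large constant. One can also control the perturbation by the smallest singular value of $\Phi^T$, see \cite[Theorem 4]{XH}, \cite[Proposition 4.1]{BA} and \cite[Chapter 11]{FR}. When $d/m$ is as small as $(\log 6)^2\approx3.2$, this moves the difficulty into the singular value bounds of \cite{LPRT,RV}, because the plain net argument works only for very tall matrices, cf.\ \cite[Section 1.5]{RV}.

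We prove \eqref{eq:KV}, for all $d\ge3m$, without any of these results. The key is that a system $Au=y$ with random signs as coefficients, and with at least three times as many unknowns as equations, has a short solution for every $y$ in the cube. To see this we satisfy the equations one after another and follow the length of the solution with Pythagoras' theorem. Applied to $\Phi$, this fact absorbs the error of the difference quotients. Applied to the transposes of the $m\times s$ submatrices of $\Phi$, it gives the null space property. The only probabilistic tools are $\cosh t\le e^{t^2/2}$, Gaussian integrals, Markov's inequality and union bounds over sign vectors.

Up to its constants, the statement of the key lemma follows from \cite{LPRT,RV}. Our contribution is its proof, which we have not seen elsewhere, and the reduction of the whole theorem to it. The other ideas are known. Writing the perturbation as $\Phi u$ is due to Wojtaszczyk \cite{W}, see also \cite{DPW}. The dual vectors which we use for the null space property go back to Fuchs \cite{F} and, with a small exceptional set, to Cand\`es and Tao \cite{CT}. We condition on the columns in their support as in \cite{AR}. The step from the null space property to an error bound is the usual one \cite{CDD}. The algorithms, including the idea of sampling $f$ along $\sgn(\hat a)$, are those of \cite{KV}.

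Section 2 proves all that we need about Bernoulli matrices. Section 3 deduces \eqref{eq:KV}, together with its deterministic companion \cite[Theorem 3.3]{KV}. The separate results of \cite{KV} on the Euclidean ball, for noisy samples and for radial functions, are not discussed here.

\section{Preliminaries}

\subsection{Notation}

We write $\|x\|_p$ for the $\ell_p$-norm of a vector and $\|f\|_\infty$ for the supremum norm on $[-1,1]^d$. The function $\sgn$ acts on each coordinate, and logarithms are natural. For $S\subset\{1,\dots,d\}$, the vector $x_S$ agrees with $x$ on $S$ and vanishes on the complement $S^c$. Thus $\sigma_s(x)_1=\|x_{S^c}\|_1$ if $S$ indexes $s$ entries of $x$ of largest modulus.

A \emph{Bernoulli} vector or matrix has independent entries equal to $\pm1$ with probability $1/2$ each. If $B\in\R^{m\times d}$ is a Bernoulli matrix, then $\Phi=B/\sqrt m$ is a \emph{normalized Bernoulli matrix}. We fix the constants
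\[
K=2e^3,\qquad \kappa=\frac1{32K^2},\qquad C_1=\frac\kappa2,\qquad C_2=\Bigl(\frac{\kappa}{20}\Bigr)^2 .
\]

\subsection{Results on Bernoulli matrices}

We begin with two standard estimates. The first is Hoeffding's inequality. For the Gaussian averaging in the second, cf.\ \cite{HKZ}.

\begin{lemma}\label{lem:mgf}
Let $r\in\R^N$ be a Bernoulli vector, let $t,\rho>0$ and $\|x\|_2\le\rho$, and let $P$ be an orthogonal projection of rank $k$. Then
\begin{align}
\PP(\langle x,r\rangle>t)&\le e^{-t^2/(2\rho^2)},\label{eq:tail}\\
\E\, e^{\|Pr\|_2^2/4}&\le 2^{k/2}.\label{eq:proj}
\end{align}
\end{lemma}

\begin{proof}
For every $z\in\R^N$ we have $\E\, e^{\langle z,r\rangle}=\prod_i\cosh z_i\le e^{\|z\|_2^2/2}$. The choice $z=tx/\rho^2$ and Markov's inequality give \eqref{eq:tail}. If $G$ is a standard Gaussian vector in the range of $P$, independent of $r$, then
\[
\E\, e^{\|Pr\|_2^2/4}=\E\, e^{\langle G,r\rangle/\sqrt2}\le\E\, e^{\|G\|_2^2/4}=2^{k/2}.\qedhere
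\]
\end{proof}

The next lemma is the core of the paper.

\begin{lemma}\label{lem:key}
Let $A\in\R^{n\times N}$ be a Bernoulli matrix with $N\ge3n$. With probability at least $1-4e^{-N/110}$, for every $y\in[-1,1]^n$ there is $u\in\R^N$ with
\[
Au=y\quad\text{and}\quad\|u\|_2\le K\sqrt{n/N}.
\]
\end{lemma}

\begin{proof}
By convexity it is enough to treat $y\in\{-1,1\}^n$. Put $\theta=2^{1/6}e^{-1/8}<e^{-1/110}$. Let $r_1,\dots,r_n$ be the rows of $A$, let $P_j$ be the orthogonal projection onto the span of $r_1,\dots,r_{j-1}$, and let $q_j=r_j-P_jr_j$. Then $\|q_j\|_2^2=N-\|P_jr_j\|_2^2$, and $P_j$ is independent of $r_j$. By \eqref{eq:proj} and Markov's inequality,
\begin{equation}\label{eq:q}
\|q_j\|_2^2\ge N/2\quad\text{for all }j,
\end{equation}
except with probability at most $\sum_{j=1}^n2^{(j-1)/2}e^{-N/8}\le3\cdot2^{n/2}e^{-N/8}\le3\theta^N$.

For a fixed $y$, define
\[
u_0=0,\qquad u_j=u_{j-1}+\frac{y_j-\langle r_j,u_{j-1}\rangle}{\|q_j\|_2^2}\,q_j,
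\]
with $u_j=u_{j-1}$ if $q_j=0$. The vector $u_{j-1}$ is determined by $r_1,\dots,r_{j-1}$ and lies in their span. Let $\xi_j$ be the length of the projection of $r_j$ onto $\R u_{j-1}$. By \eqref{eq:proj}, the conditional expectation of $e^{\xi_j^2/4}$ given $r_1,\dots,r_{j-1}$ is at most $\sqrt2$. Hence $\E\exp(\sum_j\xi_j^2/4)\le2^{n/2}$, and
\begin{equation}\label{eq:xi}
\sum_{j=1}^n\xi_j^2\le\frac{3N}2\quad\text{for all }y\in\{-1,1\}^n,
\end{equation}
except with probability at most $2^n\,2^{n/2}e^{-3N/8}\le\theta^{3N}\le\theta^N$.

Assume \eqref{eq:q} and \eqref{eq:xi}. Since $\langle r_j,q_j\rangle=\|q_j\|_2^2$ and $q_j$ is orthogonal to the earlier rows, step $j$ satisfies the $j$-th equation and preserves the earlier ones. Thus $Au_n=y$. Moreover $q_j\perp u_{j-1}$, so
\[
\|u_j\|_2^2\le\|u_{j-1}\|_2^2+\frac2N\bigl(1+\xi_j\|u_{j-1}\|_2\bigr)^2
\le\Bigl(1+\frac{4\xi_j^2}N\Bigr)\|u_{j-1}\|_2^2+\frac4N .
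\]
Iterating, we get
\[
\|u_n\|_2^2\le\frac{4n}N\exp\Bigl(\frac4N\sum_{j=1}^n\xi_j^2\Bigr)\le\frac{4e^6n}N=\frac{K^2n}N.\qedhere
\]
\end{proof}

\begin{remark}
The proof works for a small ratio $N/n$ because \eqref{eq:q} does not involve $y$. The union bound over the right-hand sides enters only in \eqref{eq:xi}, where it is paid for by the size of $K$.
\end{remark}

Two applications of Lemma \ref{lem:key} give the two properties of $\Phi$ that we need.

\begin{theo}\label{thm:matrix}
Let $s,m,d$ be positive integers with
\begin{equation}\label{eq:setting}
d\ge3m\quad\text{and}\quad2s\le C_2m/\log(d/m),
\end{equation}
and let $\Phi=B/\sqrt m\in\R^{m\times d}$ be a normalized Bernoulli matrix. With probability at least $1-e^{-C_1m}$, both of the following hold.
\begin{enumerate}
\item[(i)] Every $\eps\in\R^m$ can be written as $\Phi u$ with $\|u\|_1\le Km\|\eps\|_\infty$.
\item[(ii)] If $\Phi v=0$ and $\#S=s$, then $\|v_S\|_1\le\frac14\|v\|_1$.
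\end{enumerate}
\end{theo}

\begin{proof}
(i) Apply Lemma \ref{lem:key} to $B$. Except with probability at most $4e^{-d/110}$, every system $Bu=\sqrt m\,\eps$ has a solution with $\|u\|_1\le\sqrt d\,\|u\|_2\le Km\|\eps\|_\infty$.

\smallskip
(ii) Since $\log(d/m)\ge1$, we have $2s\le C_2m$, and in particular $3s\le m$. Let $T$ be the set of the $M=2^s\binom ds$ vectors in $\{-1,0,1\}^d$ with exactly $s$ nonzero entries. Fix $y\in T$ with support $S$, and apply Lemma \ref{lem:key} to the rows of $B^T$ indexed by $S$. Except with probability at most $4e^{-m/110}$, there is $w\in\R^m$ with
\begin{equation}\label{eq:w}
(B^Tw)_S=y\quad\text{and}\quad\|w\|_2\le K\sqrt{s/m}.
\end{equation}
Take the shortest such $w$, so that it depends only on the columns of $B$ in $S$, and condition on these columns. If $z\in T$ is supported in $S^c$, then $\langle B^Tw,z\rangle=\sum_{i,j}B_{ji}w_jz_i$ is a sum of independent signs whose coefficients have Euclidean norm $\sqrt s\,\|w\|_2\le Ks/\sqrt m$. By \eqref{eq:tail},
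\begin{equation}\label{eq:z}
\langle B^Tw,z\rangle\le s/4,
\end{equation}
except with probability at most $e^{-\kappa m}$. Assume that \eqref{eq:w} and \eqref{eq:z} hold for all such $y$ and $z$.

Let $\Phi v=0$. We may suppose that $S$ indexes $s$ entries of $v$ of largest modulus. Choose $y\in T$ with support $S$ and $\langle y,v\rangle=\|v_S\|_1$, and write $B^Tw=y+\eta$, where $\eta$ vanishes on $S$. Let $J\subset S^c$ index $s$ entries of $\eta$ of largest modulus. By \eqref{eq:z} we have $\|\eta_J\|_1\le s/4$, and therefore $|\eta_i|\le1/4$ for $i\notin J$. For $i\in J$ we have $|v_i|\le\|v_S\|_1/s$. Since $\langle y+\eta,v\rangle=\langle w,Bv\rangle=0$,
\[
\|v_S\|_1=-\langle\eta,v\rangle\le\frac s4\cdot\frac{\|v_S\|_1}s+\frac14\|v_{S^c}\|_1=\frac14\|v\|_1 .
\]

It remains to add up the exceptional probabilities. As $\kappa\le1/110$ and $M\ge2$, their sum is at most $(4+4M+M^2)e^{-\kappa m}\le M^4e^{-\kappa m}$. From $\binom ds\le(ed/s)^s$ and $\log t\le\sqrt t$ we obtain
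\[
\log M\le s\log\frac dm+s\log\frac{2em}s\le\frac{C_2m}2+\sqrt{2ems}\le\frac52\sqrt{C_2}\,m=\frac{\kappa m}8 .
\]
Hence $M^4e^{-\kappa m}\le e^{-C_1m}$.
\end{proof}

\section{Approximation of ridge functions on cubes}

Throughout this section $f(x)=g(\langle a,x\rangle)$ for $x\in[-1,1]^d$, where $g\colon[-1,1]\to\R$ is differentiable. The hypotheses are those of \cite{KV}:
\begin{equation}\label{eq:assum}
\|a\|_1=1,\qquad g\text{ is $c_0$-Lipschitz},\qquad g'\text{ is $c_1$-Lipschitz},\qquad\gamma:=g'(0)>0 .
\end{equation}
Integrating $|g'(t)-\gamma|\le c_1|t|$ shows that, whenever $h>0$ and $hx\in[-1,1]^d$,
\begin{equation}\label{eq:taylor}
\Bigl|\frac{f(hx)-f(0)}h-\gamma\langle a,x\rangle\Bigr|\le\frac{c_1h}2\langle a,x\rangle^2 .
\end{equation}

Both algorithms first compute an approximation $\tilde a$ of $\nabla f(0)=\gamma a$ and then set
\begin{equation}\label{eq:output}
\hat a=\frac{\tilde a}{\|\tilde a\|_1},\qquad\hat f(x)=f\bigl(\langle\hat a,x\rangle\sgn(\hat a)\bigr).
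\end{equation}
If $\tilde a=0$, any $\hat a$ with $\|\hat a\|_1=1$ may be taken. The following lemma handles this common last step. Its first inequality is from \cite{KV}. The second is the classical Massera--Sch\"affer inequality, which spares us a lower bound on $\|\tilde a\|_1$.

\begin{lemma}\label{lem:output}
Under \eqref{eq:assum} and \eqref{eq:output}, for every $\tilde a\in\R^d$,
\[
\|f-\hat f\|_\infty\le2c_0\|\hat a-a\|_1\quad\text{and}\quad\|\hat a-a\|_1\le\frac2\gamma\|\tilde a-\gamma a\|_1 .
\]
\end{lemma}

\begin{proof}
With $\lambda=\langle a,\sgn(\hat a)\rangle\in[-1,1]$ we have $\hat f(x)=g(\langle\lambda\hat a,x\rangle)$ and $1-\lambda=\langle\hat a-a,\sgn(\hat a)\rangle\le\|\hat a-a\|_1$. Therefore
\[
\|f-\hat f\|_\infty\le c_0\|a-\lambda\hat a\|_1\le c_0\bigl(\|a-\hat a\|_1+1-\lambda\bigr)\le2c_0\|\hat a-a\|_1 .
\]
The second claim follows from $\|\gamma\hat a-\tilde a\|_1=\bigl|\gamma-\|\tilde a\|_1\bigr|\le\|\gamma a-\tilde a\|_1$ and the triangle inequality.
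\end{proof}

\subsection{Approximation without sparsity}

The first algorithm samples $f$ along the canonical basis $e_1,\dots,e_d$. Here and below, the upper bound on $h$ only says that the sampling points lie in the cube.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\centerline{\textbf{Algorithm A} (\cite{KV})}
\begin{itemize}
\item \emph{Input:} $f$ satisfying \eqref{eq:assum}, and $0<h\le1$.
\item Compute $\tilde a_i=(f(he_i)-f(0))/h$ for $i=1,\dots,d$.
\item \emph{Output:} $\hat a$ and $\hat f$ from \eqref{eq:output}.
\end{itemize}
\end{minipage}}
\end{center}

\begin{theo}\label{thm:A}
The output of Algorithm A satisfies
\[
\|f-\hat f\|_\infty\le2c_0\|\hat a-a\|_1\le\frac{2c_0c_1h\,\|a\|_2^2}{g'(0)} .
\]
\end{theo}

\begin{proof}
Summing \eqref{eq:taylor} over $x=e_1,\dots,e_d$ gives $\|\tilde a-\gamma a\|_1\le c_1h\|a\|_2^2/2$. Now apply Lemma \ref{lem:output}.
\end{proof}

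Since $\|a\|_2\le1$, this contains the bound $4c_0c_1h/(g'(0)-c_1h)$, valid for $g'(0)>c_1h$, of \cite[Theorem 3.3]{KV}.

\subsection{Approximation with sparsity}

The second algorithm finds $\hat a$ from $m+1$ values of $f$.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\centerline{\textbf{Algorithm B} (\cite{KV})}
\begin{itemize}
\item \emph{Input:} $f$ satisfying \eqref{eq:assum}, a positive integer $m$, and $0<h\le\sqrt m$.
\item Draw a normalized Bernoulli matrix $\Phi\in\R^{m\times d}$ with rows $\ph_1,\dots,\ph_m$.
\item Compute $\tilde b_j=(f(h\ph_j)-f(0))/h$ for $j=1,\dots,m$.
\item Let $\tilde a$ be any minimizer of $\|z\|_1$ subject to $\Phi z=\tilde b$.
\item \emph{Output:} $\hat a$ and $\hat f$ from \eqref{eq:output}.
\end{itemize}
\end{minipage}}
\end{center}

\begin{theo}\label{thm:B}
Let $s,m,d$ be positive integers with \eqref{eq:setting}. With probability at least $1-e^{-C_1m}$, simultaneously for all $f$ with \eqref{eq:assum} and all $0<h\le\sqrt m$, the minimization problem in Algorithm B is feasible and
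\begin{equation}\label{eq:main}
\|f-\hat f\|_\infty\le2c_0\|\hat a-a\|_1\le2c_0\Bigl(8\,\sigma_s(a)_1+201\,\frac{c_1h}{g'(0)}\Bigr).
\end{equation}
In particular, \eqref{eq:KV} holds with $C_0'=\max\{8,201c_1\}$ whenever its denominator is positive.
\end{theo}

\begin{proof}
Let $\Phi$ have properties (i) and (ii) of Theorem \ref{thm:matrix}. Since $|\langle a,\ph_j\rangle|\le1/\sqrt m$, estimate \eqref{eq:taylor} gives $\|\tilde b-\gamma\Phi a\|_\infty\le c_1h/(2m)$. By (i),
\[
\tilde b=\Phi x,\quad\text{where}\quad x=\gamma a+u\quad\text{and}\quad\|u\|_1\le Kc_1h/2 .
\]
So $x$ is feasible, and $v=\tilde a-x$ lies in the kernel of $\Phi$. Let $S$ index $s$ entries of $a$ of largest modulus. The minimality of $\tilde a$ and (ii) yield
\[
\|x\|_1\ge\|x+v\|_1\ge\|x_S\|_1-\|v_S\|_1+\|v_{S^c}\|_1-\|x_{S^c}\|_1\ge\|x\|_1-2\|x_{S^c}\|_1+\tfrac12\|v\|_1 .
\]
Hence $\|v\|_1\le4\|x_{S^c}\|_1\le4\gamma\sigma_s(a)_1+4\|u\|_1$, and
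\[
\|\tilde a-\gamma a\|_1\le\|v\|_1+\|u\|_1\le4\gamma\sigma_s(a)_1+\tfrac52Kc_1h .
\]
As $5K<201$, Lemma \ref{lem:output} gives \eqref{eq:main}. The last assertion follows because the denominator in \eqref{eq:KV} is at most $g'(0)$.
\end{proof}

\begin{remark}~
\begin{enumerate}
\item[(i)] Since $(\log6)^2>3$, Theorem \ref{thm:B} contains \cite[Theorem 3.5]{KV} for all dimensions considered there. It needs neither the positivity of the denominator nor the term $e^{-\sqrt{md}}$ in the probability. The absolute constants $C_1$ and $C_2$ are unspecified in \cite{KV}. Ours are explicit but very small, and we have not tried to optimize them.
\item[(ii)] The constant $C_0'$ depends on $c_1$, as does the final constant in the proof in \cite{KV}. It becomes absolute if $h$ is replaced by $c_1h$ in the numerator of \eqref{eq:KV}. This is the natural scaling, since multiplying $g$ by a positive number changes neither $\hat a$ nor $c_1/g'(0)$.
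\end{enumerate}
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{AR} U. Ayaz and H. Rauhut, Nonuniform sparse recovery with subgaussian matrices, Electron. Trans. Numer. Anal. 41 (2014), 167--178.

\bibitem{BDDW} R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, A simple proof of the restricted isometry property for random matrices, Constr. Approx. 28 (2008), 253--263.

\bibitem{BA} S. Brugiapaglia and B. Adcock, Robustness to unknown error in sparse regularization, arXiv:1705.10299.

\bibitem{CT} E. Cand\`es and T. Tao, Decoding by linear programming, IEEE Trans. Inform. Theory 51 (2005), 4203--4215.

\bibitem{CDD} A. Cohen, W. Dahmen and R. DeVore, Compressed sensing and best $k$-term approximation, J. Amer. Math. Soc. 22 (2009), 211--231.

\bibitem{CDDKP} A. Cohen, I. Daubechies, R. DeVore, G. Kerkyacharian and D. Picard, Capturing ridge functions in high dimensions from point queries, Constr. Approx. 35 (2012), 225--243.

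\bibitem{DPW} R. DeVore, G. Petrova and P. Wojtaszczyk, Instance-optimality in probability with an $\ell_1$-minimization decoder, Appl. Comput. Harmon. Anal. 27 (2009), 275--288.

\bibitem{DM} B. Doerr and S. Mayer, The recovery of ridge functions on the hypercube suffers from the curse of dimensionality, arXiv:1903.10223.

\bibitem{FSV} M. Fornasier, K. Schnass and J. Vyb\'\i ral, Learning functions of few arbitrary linear parameters in high dimensions, Found. Comput. Math. 12 (2012), 229--262.

\bibitem{FR} S. Foucart and H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkh\"auser, 2013.

\bibitem{F} J.-J. Fuchs, On sparse representations in arbitrary redundant bases, IEEE Trans. Inform. Theory 50 (2004), 1341--1344.

\bibitem{HKZ} D. Hsu, S. Kakade and T. Zhang, A tail inequality for quadratic forms of subgaussian random vectors, Electron. Commun. Probab. 17 (2012), no. 52.

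\bibitem{KV} A. Kolleck and J. Vyb\'\i ral, On some aspects of approximation of ridge functions, J. Approx. Theory 194 (2015), 35--61. Theorem numbers refer to arXiv:1406.1747.

\bibitem{KKR} F. Krahmer, C. K\"ummerle and H. Rauhut, A quotient property for matrices with heavy-tailed entries and its application to noise-blind compressed sensing, arXiv:1806.04261.

\bibitem{LM} G. Lecu\'e and S. Mendelson, Sparse recovery under weak moment assumptions, J. Eur. Math. Soc. 19 (2017), 881--904.

\bibitem{LPRT} A. E. Litvak, A. Pajor, M. Rudelson and N. Tomczak-Jaegermann, Smallest singular value of random matrices and geometry of random polytopes, Adv. Math. 195 (2005), 491--523.

\bibitem{MUV} S. Mayer, T. Ullrich and J. Vyb\'\i ral, Entropy and sampling numbers of classes of ridge functions, Constr. Approx. 42 (2015), 231--264.

\bibitem{M} S. Mendelson, On the geometry of random polytopes, arXiv:1902.01664.

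\bibitem{RV} M. Rudelson and R. Vershynin, The smallest singular value of a random rectangular matrix, Comm. Pure Appl. Math. 62 (2009), 1707--1739; arXiv:0802.3956.

\bibitem{W} P. Wojtaszczyk, Stability and instance optimality for Gaussian measurements in compressed sensing, Found. Comput. Math. 10 (2010), 1--13.

\bibitem{XH} W. Xu and B. Hassibi, Compressive sensing over the Grassmann manifold: a unified geometric framework, arXiv:1005.3729.

\end{thebibliography}

\end{document}
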